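\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\myin}{\mathrm{in}}
\newcommand{\myout}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tdist}{\widetilde{dist}}
\DeclareMathOperator{\entry}{entry}
\DeclareMathOperator{\exit}{exit}
\DeclareMathOperator{\src}{source}
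\DeclareMathOperator{\snk}{sink}

\title{Differentially Private Shortest Path Distances in Directed Graphs:\\ Polynomial Lower Bounds for Every Stretch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider releasing all shortest path distances of a public graph whose edge weights are private, where neighboring weight vectors are at $\ell_1$-distance at most $1$. For undirected graphs, Ghazi, Kumar, Manurangsi, and Nelson reduced their additive error by allowing a multiplicative stretch, and asked whether constant stretch permits polylogarithmic additive error.

We ask this question for directed graphs and show that no finite stretch does. On some $n$-vertex acyclic graphs, merely telling distance $0$ from distance more than $\alpha$ requires $\alpha \geq n^{1/28 - o(1)}/\eps$ under $\eps$-differential privacy (DP), and $\alpha \geq n^{1/125 - o(1)}/\eps$ under $(\eps,\delta)$-DP with $\delta \leq \eps n^{-1/40}$. The proof embeds a locally decodable code in the graph and, for $\delta>0$, combines it with a fingerprinting argument.

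We also show that the weights in a hard instance have to be dependent. For every known product distribution, stretch $1+\eta$ and additive error $O(\log^2 n/(\eta\eps))$ are achievable with $\eps$-DP.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} limits how much the output of an algorithm can reveal about any one person. Sealfon~\cite{Sealfon} applied it to networks whose layout is known but whose edge weights, such as travel times, reflect the behavior of individuals. In his model, an $n$-vertex graph $G=(V,E)$ is public, the weights $\bw \in \R_{\geq 0}^E$ are private, and $\bw,\bw'$ are \emph{neighbors} if $\|\bw-\bw'\|_1 \leq 1$. The \emph{all-pairs shortest path distances (APSD)} problem asks for an estimate $\tdist(u,v)$ of every finite distance $\dist(u,v)$. The estimates are \emph{$(\gamma,\alpha)$-accurate} if, for all such pairs,
\[
\dist(u,v) - \alpha \leq \tdist(u,v) \leq \gamma\cdot\dist(u,v) + \alpha .
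\]
We call $\gamma$ the \emph{stretch} and $\alpha$ the \emph{additive error}.

Ghazi, Kumar, Manurangsi, and Nelson~\cite{GKMN} studied APSD in undirected graphs. For $\gamma=1$ they obtained error $\tilde O(n^{2/3}/\eps)$ with $\eps$-DP and $\tilde O(\sqrt n/\eps)$ with $(\eps,\delta)$-DP, and they proved a lower bound of $\Omega(n^{1/6})$. They then obtained smaller additive errors for $\gamma>1$ from a private version of the Thorup--Zwick oracle. Their lower bound does not survive a constant stretch, and they left open whether $(O(1),\mathrm{polylog}\, n)$-accuracy is possible.

Their algorithms and lower bound for $\gamma=1$ carry over to directed graphs. The Thorup--Zwick oracle does not, because it relies on the symmetry of distances. The usual obstacle to approximating directed distances is that any finite stretch determines reachability. Here, however, reachability is public, so that obstacle is absent. This leads to the following question:
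\begin{quote}
{\sl In directed graphs, does some finite stretch allow private release of all distances with subpolynomial additive error?}
\end{quote}

\subsection{Our Results}

The answer is no, even for acyclic graphs and a much weaker task. Call a set $Z$ of ordered vertex pairs \emph{$\alpha$-separating} if it contains every pair at distance $0$ and contains only pairs at distance at most $\alpha$. If $\tdist$ is $(\gamma,\alpha)$-accurate for any finite $\gamma$, then the reachable pairs with $\tdist(u,v)\leq\alpha$ form a $2\alpha$-separating set.

\begin{theorem}\label{thm:apx}
For every $c<1/125$ and all sufficiently large $n$, there is an $n$-vertex directed acyclic graph with the following property. For any $\eps\in(0,1]$ and $\delta\leq \eps n^{-1/40}$, no $(\eps,\delta)$-DP algorithm outputs, on every input, a $(2n^c/\eps)$-separating set with probability at least $2/3$. In particular, no such algorithm is $(\gamma,n^c/\eps)$-accurate with probability at least $2/3$, for any $\gamma<\infty$.
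\end{theorem}

The stretch may depend arbitrarily on $n$. For pure DP the exponent is larger.

\begin{theorem}\label{thm:pure}
For $\delta=0$, Theorem~\ref{thm:apx} holds for every $c<1/28$.
\end{theorem}

To our knowledge, these are the first polynomial lower bounds for private APSD that hold at any constant stretch $\gamma>1$. Together with the algorithms of~\cite{GKMN}, they show that for constant $\eps$ and, say, $\delta\in\{0,1/n\}$, the optimal additive error in directed graphs is $n^{\Theta(1)}$ at every stretch.

The known lower bounds for $\gamma=1$~\cite{GKMN,BDGHUW} rest on reconstructing independent random bits that are written on the edges. Our last result shows that no instance with independent weights can prove Theorem~\ref{thm:apx} or~\ref{thm:pure}.

\begin{theorem}\label{thm:product}
Let $G$ be a directed graph, $\mu$ a product distribution on $\R_{\geq0}^E$, $\eps>0$, and $\eta\in(0,1)$. There is an $\eps$-DP algorithm, depending on $\mu$, that is $\left(1+\eta, O\left(\frac{\log^2 n}{\eta\eps}\right)\right)$-accurate with probability $1-O(1/n)$ over $\bw\sim\mu$ and its own randomness.
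\end{theorem}

\subsection{Technical Overview}

\paragraph{A Counter.}
In~\cite{GKMN}, a distance equals a known constant plus a sum of private bits. Constant stretch hides the fluctuations of such a sum. We instead let the sum determine \emph{where} the zero-weight path ends. A path crosses $L$ layers and carries a counter. In each layer it either adds a private sign to the counter for free or pays to add the opposite sign. The distance to the sink for counter value $j$ is then proportional to the gap between $j$ and the true sum. A separating set locates the sum, and enough sums known to within a small multiple of $\sqrt L$ reveal the signs.

On its own, this proves nothing. The counter takes about $\sqrt L$ values, and each value needs its own copy of the private edge, since a path remembers nothing beyond its current vertex. Changing one sign therefore changes about $\sqrt L$ weights, which cancels the entire gain.

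\paragraph{Sharing Edges through a Code.}
We let many signs share the same edges. We build a gadget that stores $M$ signs and has $s$ \emph{lanes}, one per counter value, each of which can read any of the signs. It has only about $s$ private edges, where copying would use $sM$. The weights form a Reed--Muller codeword, and each lane runs a different local decoder. Decoders for different signs cross at the private edges, so a path could try to switch from one to another. We prevent this by giving the decoders directions in strictly convex position, so that a path that switches cannot reach its destination. This step needs the edges to be directed. A packing argument now gives Theorem~\ref{thm:pure}.

\paragraph{Approximate Privacy.}
Packing fails for $\delta>0$. Codewords are far apart, and an $(\eps,\delta)$-DP algorithm can afford to identify the one it is given. We therefore divide the range of the counter among about $R$ gadgets, and scale the weights so that each gadget behaves like a single user holding an $M$-bit record. The records agree on almost all coordinates, so the gadgets implement nearly the same counter. Moving the counter across its whole range now costs about $R$ units of weight. An algorithm with much smaller error would reveal something about the mean of $R$ records of length $M$. A fingerprinting argument rules this out when $M$ is somewhat larger than $R^4$.

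\paragraph{Independent Weights.}
For Theorem~\ref{thm:product}, we expose the weights in the order used by Dijkstra's algorithm. When each weight lies in an interval of length one, a distance $D$ fluctuates by only about $\sqrt D$, however many edges the shortest path has. Laplace noise confines each weight to a short interval and preserves independence, so the posterior means of the distances are accurate.

\subsection{Related Work}

The closest work is~\cite{GKMN}. Sublinear additive error was also obtained by Chen, Narayanan, and Xu~\cite{CNX} and by Fan, Li, and Li~\cite{FLL}. Bodwin et al.~\cite{BDGHUW} raised the lower bound for $\gamma=1$ to $\tilde\Omega(n^{1/4})$. A recent preprint~\cite{TwoSided} achieves error $\tilde O(n^{1/3}/\eps)$ with $(\eps,\delta)$-DP in undirected graphs; see~\cite{Recursive} for related results when neighbors differ on a single edge. The lower bounds of~\cite{GKMN,BDGHUW} are reductions from counting queries. Under $(\eps,\delta)$-DP, counting queries can be answered with constant relative error and polylogarithmic additive error~\cite{PREM}, so those instances become easy once stretch is allowed.

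Several of our tools are borrowed. Forcing unique paths by strict convexity goes back to Behrend~\cite{Behrend} and, in layered directed graphs, to Hesse~\cite{Hesse}. Decoding a polynomial along a line is due to Beaver and Feigenbaum~\cite{BF}, and reconstruction from noisy sums to Dinur and Nissim~\cite{DN}. Fingerprinting lower bounds for query release were developed by Bun, Ullman, and Vadhan~\cite{BUV}. We use a beta prior, as do Steinke and Ullman~\cite{SU}. That fingerprinting still works when the records nearly coincide was shown by Peter, Tsfadia, and Ullman~\cite{PTU}. Our concentration lemma is in the spirit of the martingale bounds for first-passage percolation of Kesten~\cite{Kesten} and Aldous~\cite{Aldous}.

\section{Background}

We write $[m]=\{1,\dots,m\}$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

\begin{definition}[Differential Privacy]
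An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(\bw)\in S]\leq e^\eps\Pr[\cM(\bw')\in S]+\delta$ for all neighbors $\bw,\bw'$ and all events $S$. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
\end{definition}

If $\|\bw-\bw'\|_1\leq t$ for an integer $t$, then cutting the segment from $\bw$ to $\bw'$ into $t$ pieces gives the \emph{group privacy} bound
\begin{equation}\label{eq:group}
\Pr[\cM(\bw)\in S]\leq e^{t\eps}\Pr[\cM(\bw')\in S]+te^{t\eps}\delta .
\end{equation}

\subsection{Random Signs}

Besides the inequalities of Hoeffding and Bernstein, we use the following special case of the tail bound for rectangular matrix Rademacher series.

\begin{theorem}[\cite{Tropp}]\label{thm:tropp}
Take a $Q\times N$ zero-one matrix with at most $t$ ones in each row and each column, and give the ones independent uniform signs. The resulting matrix $\bA$ satisfies $\Pr[\|\bA\|\geq x]\leq (Q+N)e^{-x^2/(2t)}$ for all $x\geq0$.
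\end{theorem}

\subsection{Strict Convexity}

For $b\in\Z^r$, let $\hat b=(b,\|b\|^2)\in\Z^{r+1}$. Define the linear form $\varphi_b(y,y')=y'-2\langle b,y\rangle$ on $\Z^r\times\Z$.

\begin{lemma}\label{lem:convex}
If $\varphi_b(\hat b_1+\dots+\hat b_k)=\varphi_b(k\hat b)$, then $b_1=\dots=b_k=b$.
\end{lemma}

\begin{proof}
We have $\varphi_b(\hat b_t)-\varphi_b(\hat b)=\|b_t-b\|^2$, and these terms sum to zero.
\end{proof}

\section{Lower Bound}

In this section we prove Theorems~\ref{thm:apx} and~\ref{thm:pure}. Throughout, $r\geq2$ is a fixed integer and $m\to\infty$. Hidden constants may depend on $r$. We set
\[
M=m^r,\qquad k=rm,\qquad s=(km)^r=\Theta(M^2),\qquad \Lambda=\lceil\ln^2 s\rceil .
\]
The coordinates of a string $z\in\{\pm1\}^M$ are indexed by $\cI=[m]^r$.

\subsection{Reading a String along Many Lanes}

\begin{lemma}\label{lem:gadget}
For some $B=O(M^{6/r})$, there is a directed acyclic graph with at most $Bs$ vertices, together with a $\{0,1\}$-weighting of it for each $z\in\{\pm1\}^{\cI}$, such that the following hold.
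\begin{enumerate}
\item[(i)] At most $Bs$ edges have a weight that depends on $z$.
\item[(ii)] There is a set of $s$ \emph{lanes}, and there are vertices $\entry(a,b)$ and $\exit(a,b,\sigma)$ for each lane $a$, each $b\in\cI$, and each $\sigma\in\{\pm1\}$, such that
\[
\dist\big(\entry(a,b),\exit(a',b,\sigma)\big)=
\begin{cases}
0&\text{if } a'=a \text{ and } \sigma=z_b,\\
1&\text{if } a'=a \text{ and } \sigma\neq z_b,\\
\infty&\text{if } a'\neq a.
\end{cases}
\]
\end{enumerate}
\end{lemma}

We call this graph a \emph{gadget} and say that it \emph{stores} $z$. Entries or exits with different indices $b$ may coincide. Nothing is claimed about paths that enter with one index and leave with another.

\begin{proof}
Fix a prime $q$ with $k<q\leq2k$. By interpolation, there is a polynomial $f\in\F_q[x_1,\dots,x_r]$ of degree less than $m$ in each variable with $f(b)=z_b$ for all $b\in\cI$. Its total degree is less than $k$. The elements $1/t$, $t\in[k]$, are distinct in $\F_q$. Hence there are $\nu_1,\dots,\nu_k\in\F_q$ with $\sum_t\nu_t F(1/t)=F(0)$ for every univariate polynomial $F$ of degree less than $k$. Taking $F(x)=f(b+xa)$ gives
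\begin{equation}\label{eq:decode}
\sum_{t=1}^k\nu_t\, f\big((a+tb)/t\big)=z_b\qquad\text{for all } a\in\Z^r,\ b\in\cI .
\end{equation}

Let $\cY=[2km]^r\times[3rkm^2]$. For $y\in\cY$, let $\bar y\in\F_q^r$ be its first $r$ coordinates modulo $q$. For each $y\in\cY$ and $\sigma\in\F_q$, create vertices $(t,y,\sigma)^{\myout}$ for $0\leq t\leq k$ and $(t,y,\sigma)^{\myin}$ for $1\leq t\leq k$. For each $t\in[k]$, add two kinds of edges:
\begin{itemize}
\item A \emph{move} edge $(t-1,y,\sigma)^{\myout}\to(t,y+\hat b,\sigma)^{\myin}$ of weight $0$, for each $b\in\cI$ with $y+\hat b\in\cY$.
\item A \emph{read} edge $(t,y,\sigma)^{\myin}\to(t,y,\sigma')^{\myout}$ for all $\sigma,\sigma'\in\F_q$. Its weight is $0$ if $\sigma'-\sigma=\nu_tf(\bar y/t)$, and $1$ otherwise.
\end{itemize}
Only the read edges depend on $z$. There are $kq^2|\cY|=O(m^6s)$ of them, and the number of vertices is $(2k+1)q|\cY|\leq kq^2|\cY|$. This gives the size bound and (i).

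The lanes are the points $a\in[km]^r$. For $0\leq t\leq k$, the point $y_t(a,b)=(a,2\langle a,b\rangle)+t\hat b$ lies in $\cY$. Set
\[
\entry(a,b)=(0,y_0(a,b),0)^{\myout},\qquad \exit(a,b,\sigma)=(k,y_k(a,b),\sigma)^{\myout}.
\]
A path from $\entry(a,b)$ to $\exit(a',b,\sigma)$ makes $k$ moves $\hat b_1,\dots,\hat b_k$, whose sum is $y_0(a',b)-y_0(a,b)+k\hat b$. The form $\varphi_b$ vanishes on $y_0(a,b)$ and on $y_0(a',b)$. By Lemma~\ref{lem:convex}, every move equals $\hat b$, and so $a'=a$. The path thus visits the positions $y_t(a,b)$. By~\eqref{eq:decode}, taking the free read edge at every step leads to $\sigma=z_b$. Any other value needs at least one read edge of weight $1$, and one such edge suffices.
\end{proof}

\subsection{Reducing Mean Estimation to Shortest Path}

We now assemble gadgets into a graph $G_R$, where $R$ is an integer with $1\leq R\leq\sqrt s$. Let
\[
h=\left\lfloor\frac{s-1}{2}\right\rfloor,\qquad T=\left\lfloor\frac{h^2}{4\Lambda}\right\rfloor,\qquad L=R^2T,\qquad K=\left\lceil\sqrt{ML}\right\rceil .
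\]
The graph has $L$ layers of gadgets, grouped into $R^2$ \emph{phases} of $T$ consecutive layers. Note that
\begin{equation}\label{eq:params}
\sqrt{T\Lambda}\leq h/2\qquad\text{and}\qquad \sqrt L=\Theta\big(Rs/\sqrt\Lambda\big).
\end{equation}
The numbers of lines, cells, and gadgets defined below are polynomial in $s$. A union bound over them therefore absorbs failure probabilities of the form $e^{-\Omega(\Lambda)}$.

\paragraph{Lines.}
Let $\cX_0=[LK]^2\times[2LK^2]$ and $\cX=[3LK]^2\times[6LK^2]$. A \emph{line} is a pair $\tau=(x,d)$ with start $x\in\cX_0$ and direction $d\in[K]^2$. Its position in layer $\ell$ is $x_\ell=x+\ell\hat d$, which lies in $\cX$ for $0\leq\ell\leq L+1$. Assign an index $b(d)\in\cI$ to each direction so that no index is used more than $4L$ times. This is possible because $K^2\leq4ML$.

A \emph{site} is a pair $(\ell,x)\in[L]\times\cX$, and a \emph{cell} is a site together with an index in $\cI$. In layer $\ell\in[L]$, the line $\tau$ \emph{reads} the cell $i(\tau,\ell)=(\ell,x_\ell,b(d))$. The numbers of lines and cells are
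\[
Q=|\cX_0|K^2\qquad\text{and}\qquad N=27|\cX_0|LM\leq27Q .
\]
Each line reads $L$ cells. Each cell is read by at most $4L$ lines, since a site and a direction determine the line. By Theorem~\ref{thm:tropp}, we can fix signs $\chi(\tau,\ell)$ so that the $Q\times N$ matrix with entries $\bA_{\tau,i(\tau,\ell)}=\chi(\tau,\ell)$, and zeros elsewhere, satisfies
\begin{equation}\label{eq:norm}
\|\bA\|^2\leq L\Lambda .
\end{equation}

\paragraph{The Counter.}
Label $2h+1$ of the lanes by the integers $-h,\dots,h$. A \emph{state} is a pair of integers $(u,a)$ with $|u|\leq R$ and $|a|\leq h$, and its \emph{value} is $uh+a$. The \emph{successor} of $(u,a)$ in layer $\ell$ under a step $\zeta\in\{\pm1\}$ is defined as follows. If $T$ does not divide $\ell$, it is $(u,a+\zeta)$. Otherwise it is the unique integer pair $(u',a')$ with $u'h+a'=uh+a+\zeta$ and $-h/2<a'\leq h/2$. Thus the value changes by $\zeta$, and $u$ changes only between phases.

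\paragraph{The Graph.}
For each site $(\ell,x)$ and each integer $u$ with $|u|\leq R$, create a gadget, denoted $(\ell,x,u)$. For each $x\in\cX$, create a vertex $\src(x)$ and vertices $\snk(x,j)$ for $-L\leq j\leq L$. For each line $\tau=(x,d)$, with $b=b(d)$, add the following \emph{links}, all of weight $0$:
\begin{itemize}
\item A link from $\src(x)$ to $\entry(0,b)$ of gadget $(1,x_1,0)$.
\item For each $\ell<L$, state $(u,a)$, and $\sigma\in\{\pm1\}$, a link from $\exit(a,b,\sigma)$ of gadget $(\ell,x_\ell,u)$ to $\entry(a',b)$ of gadget $(\ell+1,x_{\ell+1},u')$. Here $(u',a')$ is the successor of $(u,a)$ in layer $\ell$ under the step $\chi(\tau,\ell)\sigma$. The link is omitted if $(u',a')$ is not a state.
\item For each state $(u,a)$ and $\sigma\in\{\pm1\}$, a link from $\exit(a,b,\sigma)$ of gadget $(L,x_L,u)$ to $\snk(x_{L+1},\,uh+a+\chi(\tau,L)\sigma)$, if that sink exists.
\end{itemize}
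The resulting graph $G_R$ is acyclic. Since $|\cX|=O(L^3K^4)=O(L^5M^2)$ and $L\leq R^2s^2$, its number of vertices is
\begin{equation}\label{eq:size}
O\big(L|\cX|R\cdot Bs\big)=O\big(R^{13}M^{28+6/r}\big).
\end{equation}
For a line $\tau=(x,d)$, we write $\dist(\tau,j)$ for the distance from $\src(x)$ to $\snk(x_{L+1},j)$.

\paragraph{The Weights.}
Let $\lambda=1/(R\Lambda)^2$. Call a distribution on $[-1,1]$ \emph{admissible} if it is symmetric about $0$ and a sample $p$ from it satisfies $\E[1-p^2]\leq\lambda$. For each cell $i$, independently draw $p_i$ from a fixed admissible distribution. Given $\bp=(p_i)_i$, draw independent signs $z_{u,i}$ with mean $p_i$, for all cells $i$ and all $|u|\leq R$. Gadget $(\ell,x,u)$ stores the string $(z_{u,(\ell,x,b)})_{b\in\cI}$. This defines a random $\{0,1\}$-weighting $\bw(z)$ of $G_R$.

We first show that cheap paths end near the coordinates of $\bA\bp$.

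\begin{lemma}\label{lem:counter}
There is $\Delta=o(\sqrt L)$ such that, with probability $1-o(1)$, the following hold under $\bw(z)$ for every line $\tau$.
\begin{enumerate}
\item[(i)] Every $j$ satisfies $|j-(\bA\bp)_\tau|\leq2\dist(\tau,j)+\Delta$.
\item[(ii)] Some $j$ satisfies $\dist(\tau,j)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a line $\tau$, abbreviate $\chi_\ell=\chi(\tau,\ell)$, $p_\ell=p_{i(\tau,\ell)}$, and $z_{u,\ell}=z_{u,i(\tau,\ell)}$. With probability $1-o(1)$, for all $\tau$ and $u$,
\begin{align}
\Big|\sum_{\ell\in J}\chi_\ell z_{u,\ell}\Big|&\leq\sqrt{T\Lambda} &&\text{for every prefix $J$ of a phase},\label{eq:e1}\\
\Big|\sum_{\ell\in J}\chi_\ell p_{\ell}\Big|&\leq\sqrt{L\Lambda} &&\text{for every prefix $J$ of $[L]$},\label{eq:e2}\\
\Big|\sum_{\ell\in J}\chi_\ell (z_{u,\ell}-p_\ell)\Big|&\leq\sqrt{\lambda T\Lambda}+\Lambda &&\text{for every phase $J$}.\label{eq:e3}
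\end{align}
Indeed, each sum has independent terms of mean zero. By Hoeffding's inequality, each instance of~\eqref{eq:e1} or~\eqref{eq:e2} fails with probability at most $2e^{-\Lambda/2}$. The terms in~\eqref{eq:e3} are bounded by $2$ and have variance $\E[1-p_\ell^2]\leq\lambda$. By Bernstein's inequality, each instance of it fails with probability at most $2e^{-\Lambda/4}$. Assume that all these bounds hold, and let
\[
\Delta=R^2\big(\sqrt{\lambda T\Lambda}+\Lambda\big)=\sqrt{L/\Lambda}+R^2\Lambda .
\]
This is $o(\sqrt L)$ by~\eqref{eq:params} and $R\leq\sqrt s$.

For (i), let $\tau=(x,d)$ and consider any path from $\src(x)$ to $\snk(x_{L+1},j)$. It uses $L+1$ links. If they come from lines with directions $d_0,\dots,d_L$, then $\hat d_0+\dots+\hat d_L=(L+1)\hat d$. By Lemma~\ref{lem:convex}, all these directions equal $d$, and so all the links belong to $\tau$. The path therefore enters and leaves every gadget with the same index $b(d)$. By Lemma~\ref{lem:gadget}, it also leaves each gadget in the lane in which it entered.

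Suppose that in layer $\ell$ the path crosses gadget $(\ell,x_\ell,u_\ell)$ and exits with sign $\sigma_\ell$. Then $j=\sum_\ell\chi_\ell\sigma_\ell$, and the weight $W$ of the path is at least the number of layers with $\sigma_\ell\neq z_{u_\ell,\ell}$. Since $u_\ell$ is constant on each phase, \eqref{eq:e3} gives
\[
|j-(\bA\bp)_\tau|\leq\Big|\sum_\ell\chi_\ell(\sigma_\ell-z_{u_\ell,\ell})\Big|+\Big|\sum_\ell\chi_\ell(z_{u_\ell,\ell}-p_\ell)\Big|\leq2W+\Delta .
\]

For (ii), follow the links of $\tau$ and cross each gadget at weight $0$. We must check that no link we need was omitted. At the start of a phase $|a|\leq h/2$, so~\eqref{eq:e1} and~\eqref{eq:params} keep $|a|\leq h$ throughout the phase. At the end of a phase, \eqref{eq:e2} and~\eqref{eq:e3} bound the absolute value of the counter by $\sqrt{L\Lambda}+\Delta\leq2R\sqrt{T\Lambda}\leq Rh$. Hence the new integer $u'$ has $|u'|\leq R+1/2$, and the successor is a state. The final value lies in $[-L,L]$, so the path reaches a sink.
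\end{proof}

It follows that a separating set yields a weak estimate of the mean vector $\bp$.

\begin{lemma}\label{lem:reduction}
Let $m$ be sufficiently large. Suppose that, for every $z$, an algorithm given $\bw(z)$ outputs a $(\sqrt L/100)$-separating set with probability at least $2/3$. Then its output can be post-processed into a vector $\bg\in[-1,1]^N$ with $\E\langle\bg,\bp\rangle\geq N/\Lambda^2$.
\end{lemma}

\begin{proof}
Let $Z$ be the output. For each line $\tau=(x,d)$, let $j_\tau$ be the least $j$ with $(\src(x),\snk(x_{L+1},j))\in Z$, or $0$ if there is none. By Lemma~\ref{lem:counter}, with probability at least $2/3-o(1)$ we have $|j_\tau-(\bA\bp)_\tau|\leq\sqrt L/50+\Delta\leq\sqrt L/40$ for all $\tau$. In that case the vector $\bj=(j_\tau)_\tau$ satisfies
\begin{equation}\label{eq:close}
\|\bj-\bA\bp\|\leq\sqrt{QL}/40 .
\end{equation}

The $p_i$ are independent, symmetric, and bounded by $1$. Hence $\E\|\bA\bp\|^2\in[(1-\lambda)QL,\,QL]$ and
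\[
\mathrm{Var}\big(\|\bA\bp\|^2\big)\leq2\|\bA^\top\bA\|_F^2\leq2\|\bA\|^2\|\bA\|_F^2\overset{\eqref{eq:norm}}{\leq}2QL^2\Lambda=o(Q^2L^2).
\]
So $\|\bA\bp\|\geq(1-o(1))\sqrt{QL}$ with probability $1-o(1)$.

Let $\by=\bj/\|\bj\|$, with $\by=0$ if $\bj=0$. The quantity $\langle\by,\bA\bp\rangle+\|\bA\bp\|$ is always nonnegative. Moreover,
\[
\langle\by,\bA\bp\rangle\geq\|\bj\|-\|\bj-\bA\bp\|\geq\|\bA\bp\|-2\|\bj-\bA\bp\| .
\]
By~\eqref{eq:close}, the nonnegative quantity is thus at least $(1.95-o(1))\sqrt{QL}$ with probability at least $2/3-o(1)$. Subtracting $\E\|\bA\bp\|\leq\sqrt{QL}$ from its expectation gives
\[
\E\langle\by,\bA\bp\rangle\geq(0.3-o(1))\sqrt{QL}\geq\sqrt{QL}/4 .
\]

Now let $\bg^0=\sqrt{N/(L\Lambda)}\,\bA^\top\by$ and $\rho=1/(21\sqrt\Lambda)$. By~\eqref{eq:norm} we have $\|\bg^0\|^2\leq N$, and $N\leq27Q$ gives $\E\langle\bg^0,\bp\rangle\geq\rho N$. Clip each coordinate of $\bg^0$ to $[-2/\rho,2/\rho]$. This changes the inner product with $\bp$ by at most $(\rho/2)\|\bg^0\|^2\leq\rho N/2$. Multiplying the clipped vector by $\rho/2$ gives $\bg\in[-1,1]^N$ with $\E\langle\bg,\bp\rangle\geq\rho^2N/4\geq N/\Lambda^2$.
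\end{proof}

\subsection{Lower Bound via Fingerprinting}

We now show that the estimate in Lemma~\ref{lem:reduction} cannot be private.

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Take $R=\lfloor M^{1/4}/\Lambda^2\rfloor$, and let $U=2R+1$ be the number of gadgets per site. By~\eqref{eq:size}, $G_R$ has at most $CM^{125/4+6/r}$ vertices for some $C=C(r)\geq1$. Given $n$, choose the largest $m$ for which this bound is at most $n$, and pad $G_R$ with isolated vertices. Then $M=\Theta(n^{1/(125/4+6/r)})$ and $M^{3/4}\leq n^{3/125}\leq n^{1/40}$.

Let $\xi=\lfloor1/\eps\rfloor/(Bs)$. By~\eqref{eq:params},
\[
\frac{\xi\sqrt L}{100}=\Omega\left(\frac{R}{\eps B\sqrt\Lambda}\right)=\Omega\left(\frac{M^{1/4-6/r}}{\eps\Lambda^{5/2}}\right).
\]
Since $c<1/125$, we can fix $r$ so that this exceeds $2n^c/\eps$ for all large $n$. Suppose that an algorithm as in the theorem exists, and run it on $\xi\cdot\bw(z)$. With probability at least $2/3$, its output is $(\sqrt L/100)$-separating for $\bw(z)$. Let $\bg$ be the vector given by Lemma~\ref{lem:reduction}.

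Replacing the string in one gadget moves the input by at most $\xi Bs=\lfloor1/\eps\rfloor$ in $\ell_1$. By~\eqref{eq:group}, $\bg$ is $(1,\delta')$-DP with respect to such replacements, where $\delta'=e\delta/\eps\leq eM^{-3/4}$.

Draw each $(1+p_i)/2$ from $\mathrm{Beta}(\lambda/2,\lambda/2)$. This is admissible, since $\E[1-p_i^2]=\lambda/(1+\lambda)$. By conjugacy of the beta prior, $\E[p_i\mid z]=\frac{1}{U+\lambda}\sum_uz_{u,i}$. Given $z$, the vector $\bg$ is independent of $\bp$. Hence $\E[g_i\sum_uz_{u,i}]=(U+\lambda)\,\E[g_ip_i]$, and so
\begin{equation}\label{eq:fp}
\sum_{i}\sum_u\E\big[g_i(z_{u,i}-p_i)\big]=\lambda\,\E\langle\bg,\bp\rangle\geq\lambda N/\Lambda^2 .
\end{equation}

We bound the left-hand side one gadget at a time. Fix a gadget $(\ell,x,u)$, and let $i$ range over the $M$ cells of its site. Let $\bg'$ be the result of running the same procedure after replacing this gadget's string by a fresh sample with the same means $p_i$. Put
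\[
X=\sum_ig_i(z_{u,i}-p_i),\qquad X'=\sum_ig'_i(z_{u,i}-p_i),
\]
where both sums use the original $z_{u,i}$. Given $\bp$ and $\bg'$, these $z_{u,i}$ are independent with means $p_i$. Therefore $\E[X'^2]\leq\sum_i\E[1-p_i^2]\leq\lambda M$.

Conditioning on $\bp$ and both inputs, and then averaging, privacy gives $\Pr[X>t]\leq e\Pr[X'>t]+\delta'$ for all $t$. Since $X\leq2M$, integrating over $t\in[0,2M]$ yields
\[
\E X\leq e\,\E|X'|+2M\delta'\leq e\sqrt{\lambda M}+2M\delta' .
\]
Sum this over all $UN/M$ gadgets, compare with~\eqref{eq:fp}, and divide by $\lambda N$. Using $U\leq3R$ and $\lambda=1/(R\Lambda)^2$, we get
\[
\frac1{\Lambda^2}\leq\frac{eU}{\sqrt{\lambda M}}+\frac{2U\delta'}{\lambda}\leq\frac{9R^2\Lambda}{\sqrt M}+6R^3\Lambda^2\delta'\leq\frac9{\Lambda^3}+\frac{6e}{\Lambda^4}.
\]
This is false for large $m$.
\end{proof}

\subsection{Lower Bound via Packing}

When $\delta=0$, group privacy remains useful for much larger groups. A single phase then suffices.

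\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Take $R=1$, and let each $p_i$ be a uniform sign. This is admissible, and all three gadgets of a site store the restriction of $\bp$ to that site. By~\eqref{eq:size}, after padding we may take $M=\Theta(n^{1/(28+6/r)})$. Let $\kappa=M/\Lambda^5$ and $\xi=\lfloor\kappa/\eps\rfloor/(3Bs)$. Then
\[
\frac{\xi\sqrt L}{100}=\Omega\left(\frac{M^{1-6/r}}{\eps\Lambda^{11/2}}\right).
\]
Since $c<1/28$, this exceeds $2n^c/\eps$ for a suitable $r$ and all large $n$. As before, an algorithm as in the theorem, run on $\xi\cdot\bw(z)$, gives $\bg\in[-1,1]^N$ with $\E\langle\bg,\bp\rangle\geq N/\Lambda^2$.

Fix a site, and let $i$ range over its cells. Let $\bg'$ be the result when its three gadgets store the all-ones string instead. This moves the input by at most $\lfloor\kappa/\eps\rfloor$, and $\bg'$ is independent of the signs $p_i$ of the site. For $\theta>0$, Jensen's inequality and~\eqref{eq:group} give
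\[
\exp\Big(\theta\,\E\sum_ig_ip_i\Big)\leq\E\exp\Big(\theta\sum_ig_ip_i\Big)\leq e^\kappa\,\E\exp\Big(\theta\sum_ig'_ip_i\Big)\leq e^{\kappa+\theta^2M/2}.
\]
Taking $\theta=\sqrt{2\kappa/M}$ shows that $\E\sum_ig_ip_i\leq\sqrt{2\kappa M}=\sqrt2M/\Lambda^{5/2}$. Summing over the $N/M$ sites gives $\E\langle\bg,\bp\rangle\leq\sqrt2N/\Lambda^{5/2}$, a contradiction for large $m$.
\end{proof}

\section{Algorithm for Independent Weights}

In this section we prove Theorem~\ref{thm:product}. The main step is a concentration bound that does not depend on the number of edges in a shortest path.

\begin{lemma}\label{lem:conc}
Suppose that the edges of a directed graph have independent nonnegative weights, each supported on an interval of length at most $1$. Let $v$ be reachable from $u$, and let $D=\dist(u,v)$. For $\eta\in(0,1)$ and $\beta\in(0,1/2)$, with probability at least $1-\beta$,
\[
|D-\E D|\leq\eta D+O(\log(1/\beta)/\eta).
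\]
\end{lemma}

\begin{proof}
Run Dijkstra's algorithm from $u$ with a fixed tie-breaking rule. Step $i$ selects a vertex $v_i$, at distance $t_i$ from $u$, and exposes the weights of the edges leaving it. Both $v_i$ and $t_i$ are determined before step $i$. Stop just before the step that would select $v$; at that point $D$ is known. Let $X_i$ be the expectation of $D$ given the first $i$ steps. This is a martingale that starts at $\E D$ and ends at $D$. We claim that, for $0\leq i<j$ with step $j$ performed,
\begin{equation}\label{eq:rise}
|X_{i+1}-X_i|\leq1\qquad\text{and}\qquad X_j\leq X_i+(t_j-t_{i+1})+1 .
\end{equation}

To see this, resample the weights of the edges leaving $v_{i+1},\dots,v_j$, and let $D'$ be the new distance from $u$ to $v$. The expectation of $D'$ given the first $j$ steps is $X_i$. If $j=i+1$, a simple path has at most one resampled edge, so $|D-D'|\leq1$. This gives the first bound.

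For the second, take a simple shortest path under the new weights. If it avoids $v_{i+1},\dots,v_j$, then $D\leq D'$. Otherwise, let $x$ be the last of these vertices on it. The first $i$ steps are the same for both weightings, so the new distance from $u$ to $x$ is at least $t_{i+1}$. The old distance is at most $t_j$. The rest of the path has only one resampled edge. Hence $D\leq D'+(t_j-t_{i+1})+1$, which proves~\eqref{eq:rise}.

For $a=0,1,\dots$, let \emph{epoch} $a$ consist of the steps with $t_i\in[a,a+1)$, and let $Y_a$ be the total change of the martingale in it. Epochs begin and end at stopping times. By~\eqref{eq:rise}, within an epoch the martingale never rises more than $2$ above an earlier value, including its value at the start of the epoch. So for any stopping time $i$ in the epoch, $2+X_i-X_j$ is a nonnegative martingale in $j$ until the epoch ends. By the maximal inequality, the probability that $X_j$ falls to $X_i-4$ or below in that time is at most $1/3$.

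As single steps have size at most $1$, repeating this argument gives $\Pr[Y_a\leq-5t]\leq3^{-t}$ for all integers $t\geq1$, conditionally on the earlier epochs. Also $Y_a\leq2$, and $Y_a$ has conditional mean zero. Hence there are absolute constants $c_0,C_0>0$ such that
\[
\E\big[e^{\theta Y_a}\mid\text{earlier epochs}\big]\leq e^{C_0\theta^2}\qquad\text{for }|\theta|\leq c_0 .
\]

Let $J$ be the number of epochs that begin before the algorithm stops. It is a bounded stopping time for the sequence of epochs, and $J\leq D+1$. By optional stopping, $\E\exp\big(\theta(D-\E D)-C_0\theta^2J\big)\leq1$. Apply Markov's inequality with $\theta$ and with $-\theta$, where $\theta=\eta\min\{c_0,1/C_0\}$. With probability at least $1-\beta$,
\[
|D-\E D|\leq C_0\theta(D+1)+\ln(2/\beta)/\theta\leq\eta D+O(\log(1/\beta)/\eta). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
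The algorithm is as follows:
\begin{itemize}
\item Compute $\tilde\bw$ by adding independent Laplace noise of scale $1/\eps$ to each weight.
\item Let $\cE$ be the event that $\|\tilde\bw-\bw\|_\infty\leq3\ln n/\eps$. For each reachable pair, output $\tdist(u,v)=\E[\dist(u,v)\mid\tilde\bw,\cE]/(1-\eta/3)$, where the expectation is computed under the prior $\mu$. Output $0$ if this is undefined.
\end{itemize}
The output is a function of $\tilde\bw$ and $\mu$ alone, so it is $\eps$-DP by the guarantee of the Laplace mechanism~\cite{DMNS}.

The event $\cE$ has probability at least $1-1/n$. Given $\tilde\bw$ and $\cE$, the weights are still independent, and each lies in an interval of length $6\ln n/\eps$. After rescaling, apply Lemma~\ref{lem:conc} to each pair with parameters $\eta/3$ and $\beta=n^{-3}$. With probability $1-O(1/n)$, every conditional mean is within $(\eta/3)\dist(u,v)+O(\log^2n/(\eta\eps))$ of $\dist(u,v)$. The claimed accuracy follows because $(1+\eta/3)/(1-\eta/3)\leq1+\eta$.
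\end{proof}

\section{Discussion and Open Questions}

We have shown that private distance release in directed graphs needs polynomial additive error at every stretch. Our exponents are small, and we do not expect them to be tight. Most of the loss comes from needing about $M^2$ lanes to store $M$ bits, and from the size of the point set that keeps the lines apart. It would be interesting to know whether finding a separating set is polynomially easier than estimating directed distances with no stretch at all.

The proof has three limits. First, Theorem~\ref{thm:apx} needs $\delta$ to be inverse polynomial in $n$, whereas the lower bound of~\cite{GKMN} for $\gamma=1$ allows a small constant $\delta$. Second, our neighboring inputs differ slightly on many edges. This is permitted by the $\ell_1$ relation of~\cite{Sealfon,GKMN}, but for constant $\eps$ the proof does not cover the weaker single-edge notion of privacy used in~\cite{Recursive}. Third, the construction says nothing about undirected graphs, where a path could follow zero-weight edges backwards and escape Lemma~\ref{lem:convex}.

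Finally, the gadget relies on many crossing paths. We do not know whether constant stretch allows polylogarithmic additive error in planar directed graphs.

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. \emph{ALEA}, 2016.

\bibitem{BF} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

\bibitem{Behrend} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 1946.

\bibitem{BDGHUW} G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In \emph{ICALP}, 2024. arXiv:2401.15781.

\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

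\bibitem{CNX} J. Y. Chen, S. Narayanan, and Y. Xu. All-pairs shortest path distances with differential privacy: Improved algorithms for bounded and unbounded weights. arXiv:2204.02335, 2022.

\bibitem{DN} I. Dinur and K. Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{FLL} C. Fan, P. Li, and X. Li. Breaking the linear error barrier in differentially private graph distance release. arXiv:2204.14247, 2022.

\bibitem{PREM} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. In \emph{COLT}, 2025.

\bibitem{GKMN} B. Ghazi, R. Kumar, P. Manurangsi, and J. Nelson. Differentially private all-pairs shortest path distances: Improved algorithms and lower bounds. arXiv:2203.16476, 2022.

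\bibitem{Hesse} W. Hesse. Directed graphs requiring large numbers of shortcuts. In \emph{SODA}, 2003.

\bibitem{Kesten} H. Kesten. On the speed of convergence in first-passage percolation. \emph{Ann. Appl. Probab.}, 1993.

\bibitem{PTU} N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In \emph{COLT}, 2024.

\bibitem{Sealfon} A. Sealfon. Shortest paths and distances with differential privacy. In \emph{PODS}, 2016.

\bibitem{SU} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\bibitem{TwoSided} Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.

\bibitem{Recursive} A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

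\end{thebibliography}

\end{document}
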